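# Low-Rank Momentum Accelerates: Nesterov's Rate with Dimension-Free Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a low-rank momentum buffer is enough for Nesterov acceleration. Consider a convex function of an $m\times n$ matrix that is $L$-smooth in the spectral norm, with a minimizer at Frobenius distance $R$ and gradient noise of size $\sigma$ in the nuclear norm. Our method, *Accelerated Subspace-Momentum*, stores one matrix of rank $O(k\log^2(3k))$ and after $T$ steps has error
$$O\!\left(\frac{LR^2}{T^2}+\frac{LR^2}{kT}+\frac{\sigma R}{\sqrt T}\right).$$
Neither the rank nor the rate depends on $m$ or $n$. The analysis needs no eigengap, stable subspace or error-feedback buffer. We also prove a lower bound for all methods that add a rank-$r$ correction to an SGD step, under learning-rate schedules that decay by at most a constant factor. It shows that our trade-off between rank and speed is optimal up to logarithms, and that subspaces chosen independently of the gradients give no speed-up in high dimension.

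## 1 Introduction

A momentum buffer is as large as the model it trains, so many memory-efficient optimizers keep only a low-rank version of it. Subspace-Momentum (SM), due to Nguyen and Nguyen (2025), applies momentum in a small subspace and plain SGD elsewhere. In their experiments, when combined with a shared adaptive step size, it matches or beats full momentum if the subspace comes from the top singular vectors of a gradient. Random subspaces do much worse.

Existing theory does not explain this. The guarantee for SM is the rate of SGD, it is the same for every subspace, and it is best when momentum is switched off. Nguyen and Nguyen leave open why and when subspace momentum is useful, and how the subspace should be selected. To our knowledge, later analyses of low-rank momentum do not prove acceleration either. Convergence is therefore known to survive compression, but the classical benefit of momentum is not.

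**Our contributions.** We address these questions for convex problems, where that benefit is well defined.

- **Acceleration with low-rank state (Section 3).** Rank $\tilde O(k)$ improves the $1/T$ term of SGD by a factor $k$, until Nesterov's $1/T^2$ rate is reached. The guarantee holds in expectation and with high probability. For $\ell_\infty$-smooth functions of a vector, Nesterov's rate needs only $\tilde O(T)$ stored entries in any dimension.
- **A matching lower bound (Section 4).** Under the schedules above, SGD with arbitrary rank-$r$ corrections has worst-case error $\tilde\Omega(LR^2/(rT))$. This holds even if the corrections are computed with unlimited memory and knowledge of the objective. Within this class, rank $\tilde\Theta(T)$ is necessary and sufficient for full acceleration.
- **The subspace must follow the gradients (Section 4).** With fixed or random column subspaces of any dimension up to $m/(4T)$, the worst-case error remains $\Omega(LR^2/T)$.

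The main new ingredient is a deterministic streaming inequality (Lemma A.3). For every gradient sequence, the part that our buffer cannot hold is, in aggregate, aligned with the gradients and small in spectral norm.

## 2 Preliminaries

### 2.1 Optimizers and Memory Footprint

Table 1 compares guarantees for convex objectives, in the notation of Section 2.2. State counts the numbers kept between steps in addition to the parameters.

**Table 1.** Error after $T$ steps, up to constants.

| Method | State | Error |
|---|---|---|
| SGD | $O(1)$ | $L_1R^2/T+\sigma_1R/\sqrt T$ |
| Silver step sizes, no noise (Altschuler & Parrilo, 2025) | $O(1)$ | $L_1R^2/T^{1.271\ldots}$ |
| Accelerated SGD (Lan, 2012) | $O(mn)$ | $L_1R^2/T^2+\sigma_1R/\sqrt T$ |
| This paper, no noise | $\tilde O(k(m+n))$ | $L_1R^2/T^2+L_kR^2/T$ |
| This paper | $\tilde O(k(m+n))$ | $LR^2/T^2+LR^2/(kT)+\sigma R/\sqrt T$ |

### 2.2 Assumptions and Notations

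Let $f:\mathbb R^{m\times n}\to\mathbb R$ be convex and differentiable, with a minimizer $X_*$ and minimum value $f_*$. The initial point satisfies $\|X_1-X_*\|_F\le R$.

**Notations.** The singular values of $A$ are $s_1(A)\ge s_2(A)\ge\cdots$, padded with zeros. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The map $\operatorname{shrink}_b$ replaces each singular value $s$ by $\max\{s-b,0\}$ and keeps the singular vectors. For an integer $k\ge1$, define
$$\|A\|_{[k]}=\max\{\|A\|_F,\ \sqrt k\,\|A\|_{\rm op}\}.$$
Its dual norm satisfies $\|A\|_{[k]}^\circ\le\min\{\|A\|_F,\|A\|_*/\sqrt k\}$.

**Smoothness.** We let $L_k>0$ be any constant such that
$$f(X+D)\le f(X)+\langle\nabla f(X),D\rangle+\tfrac{L_k}{2}\|D\|_{[k]}^2\qquad\text{for all }X,D.\tag{1}$$
Thus $L_1$ is the usual smoothness constant, and $L_k=L_1$ is always valid. We call $f$ *spectrally $L$-smooth* if (1) holds with last term $\frac L2\|D\|_{\rm op}^2$. In that case we may take $L_k=L/k$.

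**Noise.** A query at $Y_t$ returns $G_t=\nabla f(Y_t)+\xi_t$. Conditionally on the past,
$$\mathbb E\,\xi_t=0,\qquad \mathbb E\|\xi_t\|_F^2\le\sigma_1^2,\qquad \mathbb E\big(\|\xi_t\|^\circ_{[k]}\big)^2\le\sigma_k^2 .$$
We may always take $\sigma_k\le\sigma_1$. If $\mathbb E\|\xi_t\|_*^2\le\sigma^2$, we may take $\sigma_k=\sigma/\sqrt k$. We call the noise *sub-gaussian* if $\exp(\|\xi_t\|_F^2/\sigma_1^2)$ and $\exp((\|\xi_t\|_{[k]}^\circ)^2/\sigma_k^2)$ have conditional expectation at most $e$.

## 3 Accelerated Subspace-Momentum (ASM)

ASM sends the largest singular components of each gradient into a momentum buffer. At every step it also drains a small amount from every direction in the buffer. Whatever is not stored is applied at once as an SGD step.

> **Algorithm 1: Accelerated Subspace-Momentum**
>
> **Input:** $X_1$, step size $\eta>0$, momentum horizon $w\ge1$, integer $k\ge1$.
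>
> Set $r=\lceil64k\log^2(3w)\rceil$, $\gamma=\frac18\sqrt{k/r}$, $M_0=0$ and $w_0=1$.
>
> For $t=1,\dots,T$:
>
> 1. Set $w_t=\min\{(t+1)/2,\,w\}$ and $\beta_t=(w_{t-1}-1)/w_t$.
> 2. Obtain a stochastic gradient $G_t$ at $Y_t=X_t-\eta\beta_tM_{t-1}$.
> 3. *Admit:* set $\lambda_t=\frac1k\sum_{i\le k}s_i(G_t)$ and $N_t=\beta_tM_{t-1}+\operatorname{shrink}_{\lambda_t}(G_t)$.
> 4. *Drain:* set $b_t=\max\{\gamma\lambda_t,\,s_{r+1}(N_t)\}$ and $M_t=\operatorname{shrink}_{b_t}(N_t)$.
> 5. *Step:* with residual $W_t=\beta_tM_{t-1}+G_t-M_t$, set $X_{t+1}=X_t-\eta(M_t+w_tW_t)$.

By construction $\operatorname{rank}M_t\le r$, so the state is $O(r(m+n))$ numbers. The matrices $X_t$ and $Y_t$ can share storage, and $W_t$ need not be formed. A step requires the top $k$ singular triples of $G_t$ and the SVD of a factored matrix of rank at most $r+k$.

If nothing were compressed, $W_t$ would vanish and Algorithm 1 would be Nesterov's method. Like SM, step 5 combines averaged momentum $M_t/w_t$ with a residual $W_t$ under one learning rate $\eta w_t$. That learning rate can greatly exceed the stability limit $2/L_1$ of SGD.

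### 3.1 Convergence of ASM

Define
$$\pi_t=w_{t-1}^2-w_t(w_t-1)\quad(2\le t\le T),\qquad \pi_{T+1}=w_T^2.$$
These weights are nonnegative because $w_t\le w_{t-1}+\frac12$. We bound
$$\mathcal E_T=\frac{\sum_{t=2}^{T+1}\pi_t\,(f(X_t)-f_*)}{\sum_{t=2}^{T+1}\pi_t}.$$
This is the mean error of stopping at a time drawn proportionally to $\pi_t$, so no averaged iterate has to be stored.

**Theorem 3.1.** *Let $1\le w\le(T+1)/2$ and $\eta\le1/(4L_1)$.*

*(i) If $\eta w\le1/(16L_k)$, then*
$$\mathbb E\,\mathcal E_T\le\frac{R^2}{\eta wT}+\eta w\sigma_1^2+4\eta w^2\sigma_k^2.\tag{2}$$
*Without noise, we also have $f(X_{T+1})-f_*\le R^2/(2\eta w^2)$.*

*(ii) If the condition of (i) holds and the noise is sub-gaussian, then with probability at least $1-\delta$, $\mathcal E_T$ is at most $10\log(2e/\delta)$ times the right side of (2).*

*(iii) If instead $f$ is spectrally $L$-smooth and $8L\eta w^3\le k$, then (2) holds without its last term.*

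**Corollary 3.2.** *Suitable choices of $\eta$ and $w$ give the following bounds.*

*(a) In general,*
$$\mathbb E\,\mathcal E_T=O\!\left(\frac{L_1R^2}{T^2}+\frac{L_kR^2}{T}+\frac{\sigma_1R}{\sqrt T}+\Big(\frac{L_1\sigma_k^2R^4}{T^2}\Big)^{1/3}\right).$$

*(b) If $f$ is spectrally $L$-smooth and $\mathbb E\|\xi_t\|_*^2\le\sigma^2$, then with rank $r\le\lceil64k\log^2(3k)\rceil$,*
$$\mathbb E\,\mathcal E_T=O\!\left(\frac{LR^2}{T^2}+\frac{LR^2}{kT}+\frac{\sigma R}{\sqrt T}\right).$$

*(c) If $f$ is spectrally $L$-smooth and $k\ge2$, then in terms of the Frobenius variance alone,*
$$\mathbb E\,\mathcal E_T=O\!\left(\frac{LR^2}{T^2}+\frac{LR^2}{k^{1/3}T}+\frac{\sigma_1R}{\sqrt T}\right).$$

*(d) Without noise, with rank $r\le\lceil64k\log^2(3T)\rceil$, the last iterate satisfies*
$$f(X_{T+1})-f_*\le\frac{8L_1R^2}{T^2}+\frac{16L_kR^2}{T}.$$

The proofs are in Appendix A.

### 3.2 Curvature Decay and Dimensional Dependency

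The gain over SGD is governed by $L_1/L_k$, which is large when curvature is concentrated. The directions in which it is concentrated may change arbitrarily from point to point.

**Multi-output linear models.** Let $f(X)=\mathbb E\,\psi(Xu;y)$, where the loss $\psi$ is convex and $1$-smooth in its first argument. Softmax regression is an example. With $\Sigma=\mathbb E\,uu^\top$, the remainder in (1) is at most $\frac12\operatorname{tr}(D^\top D\,\Sigma)$. If $\|D\|_{[k]}\le1$, then $D^\top D$ has trace at most $1$ and eigenvalues at most $1/k$. We may therefore take
$$L=\operatorname{tr}\Sigma,\qquad L_k=\frac1k\sum_{i\le k}s_i(\Sigma).$$
For features of norm at most one, $L\le1$ regardless of the numbers of features and classes. If $s_i(\Sigma)=1/i$, then $L_1=1$ and $L_k\le(1+\log k)/k$.

**Sparse momentum.** Suppose $f:\mathbb R^d\to\mathbb R$ is $L$-smooth in $\ell_\infty$. Apply ASM to $X\mapsto f(\operatorname{diag}X)$ from a diagonal starting point. All matrices stay diagonal, and the buffer is an $r$-sparse vector. Corollary 3.2(d) with $k=T$ gives error $24LR^2/T^2$ with $O(T\log^2(3T))$ stored index–value pairs.

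**Strong convexity.** Suppose $f$ is $\mu$-strongly convex in the Frobenius norm and there is no noise. By (d), restarting every $\lceil8\sqrt{L_1/\mu}+128L_k/\mu\rceil$ steps halves the gap. Under spectral smoothness, rank $\tilde O(\sqrt{L/\mu})$ thus gives the accelerated complexity $O(\sqrt{L/\mu}\,\log(1/\epsilon))$.

## 4 Lower Bounds on Rank and Subspace Selection

An *$(r,\rho)$-method* starts at $Y_1=0$, obtains $G_t$ at $Y_t$, and updates
$$Y_{t+1}=Y_t-a_tG_t+C_t,\qquad\operatorname{rank}C_t\le r.\tag{3}$$
The learning rates $a_t\ge0$ are fixed in advance and satisfy $a_t\ge a_s/\rho$ whenever $s\le t$. The correction $C_t$ may depend arbitrarily on $f$, on $G_1,\dots,G_t$ and on internal randomness.

Constant and increasing schedules have $\rho=1$. Warm-up followed by decay to 10% of the peak has $\rho=10$. The class contains SGD with matrix SM, under any rule for switching subspaces or resetting momentum. It also contains GaLore, which has $a_t=0$. By (4) below, every iterate of ASM is an iterate of a $(2r,1)$-method.

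We call a method *oblivious* if the columns of $C_t$ lie in an $r$-dimensional subspace $U_t\subseteq\mathbb R^m$, where $(U_1,\dots,U_T)$ is independent of the noise and has a law that does not depend on $f$. The coefficients within $U_t$ remain arbitrary.

**Theorem 4.1.** *Let $r,T,\rho\ge1$, $p=\lceil\log_2(2T)\rceil$ and $\sigma=LR/T^{3/2}$. Consider instances that are convex and spectrally $L$-smooth, with $\|X_*\|_F=R$ and $\|\xi_t\|_*\le\sigma$.*

*(a) If $\min\{m,n\}\ge2rT+4rp$, there is an instance on which every $(r,\rho)$-method satisfies*
$$\mathbb E f(Y_t)-f_*\ge\frac{LR^2}{768\,\rho\,p\,rT}\qquad\text{for all }t\le T+1.$$

*(b) If $m\ge4rT$ and $n\ge2$, then for every oblivious $(r,\rho)$-method there is an instance on which*
$$\mathbb E f(Y_t)-f_*\ge\frac{LR^2}{128\,\rho\,T}\qquad\text{for all }t\le T+1.$$

The proof is in Appendix B. At this noise level $\sigma R/\sqrt T=LR^2/T^2$, so full momentum has error $O(LR^2/T^2)$ on these instances. The obstruction is therefore not statistical.

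Fix $\rho$ and let $r\le T$. Corollary 3.2(b) and Theorem 4.1(a) show that the best worst-case error in the class is $\tilde\Theta(LR^2/(rT))$. Part (b) shows that oblivious subspaces lose the entire factor $r$.

## 5 Related Works

**Low-rank optimizer states.** GaLore (Zhao et al., 2024) optimizes within a singular subspace of the gradient. SM (Nguyen & Nguyen, 2025) and FRUGAL (Zmushko et al., 2024) add a stateless step on the residual, and ASM adopts this structure. LDAdam (Robert et al., 2025) and MoFaSGD (Mahdavinia & Mahdavi, 2025) update the low-rank state at each step and recover standard non-accelerated rates. Moayedikia (2026) gives a dimension-free bound on the error buffer of truncated momentum, which does not yield an accelerated rate.

**Acceleration.** The classical rates are due to Nesterov (1983) and Lan (2012). Omiya et al. (2026) accelerate with randomly projected gradients but keep a full-dimensional auxiliary sequence. Without momentum, long steps give the silver rate (Altschuler & Parrilo, 2025), which is sharp for predetermined schedules under Euclidean smoothness (Jeong & Hong, 2026). Such schedules have unbounded $\rho$. Lu et al. (2026) show that full momentum permits larger learning rates in river-valley landscapes by stabilizing sharp directions.

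**Techniques.** Subtracting a common amount from all stored values comes from Misra and Gries (1982) and Frequent Directions (Liberty, 2013). The logarithmic invariant in Lemma A.2 is a matrix analogue of the harmonic bound for cup games (Dietz & Sleator, 1987). Spectral clipping is studied by Jiang et al. (2026). Our outer argument uses the standard Nesterov potential, capped weights in the spirit of intermediate gradient methods (Devolder et al., 2013), and a virtual iterate as in error-feedback analyses (Stich et al., 2018). Lemma A.3 is a passivity inequality in the sense of control theory; Hu and Lessard (2017) take that viewpoint on full momentum.

## 6 Conclusion and Future Works

Low-rank momentum provably accelerates convex optimization. Under spectral smoothness the speed-up is nearly linear in the rank. Within the class (3), this is optimal and requires subspaces that depend on the gradients.

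**Future works.** The lower bound does not cover all bounded-memory algorithms, and it becomes weak for schedules with very large $\rho$. Under Frobenius variance alone, we prove only a $k^{1/3}$ speed-up with the optimal statistical term. ASM uses known problem parameters and a partial SVD at every step, and we have not optimized its constants or tested it empirically. Extensions to adaptive step sizes and non-convex objectives remain open.

## A Convergence Proof for ASM

### A.1 Setup and Intuition

Define the virtual iterate $Z_t=X_t-\eta(w_{t-1}-1)M_{t-1}$, so that $Z_1=X_1$. Using $w_t\beta_t=w_{t-1}-1$ and $M_t+W_t=\beta_tM_{t-1}+G_t$, substitution gives
$$
\begin{aligned}
Z_{t+1}&=Z_t-\eta w_tG_t,\\
w_tY_t&=(w_t-1)X_t+Z_t,\\
X_{t+1}&=Y_t-\eta G_t-\eta(w_t-1)W_t.
\end{aligned}\tag{4}
$$
Both $X_t-Z_t$ and $Y_t-Z_t$ have rank at most $r$.

Apart from the last term, (4) is Nesterov's three-sequence method. That term is harmless if $W_t$ is aligned with $G_t$ and small in spectral norm. Clipping a gradient has both properties, but draining the buffer may point uphill. We show that a drain weak enough to be dominated by the clipped gradient still keeps the rank low.

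**Basic facts.** We use Mirsky's (1960) inequality
$$\sum_i|s_i(A+B)-s_i(A)|\le\|B\|_*.$$
We also use the Eckart–Young theorem: the squared Frobenius distance from $A$ to the matrices of rank at most $j$ is $\sum_{i>j}s_i(A)^2$.

Write
$$Q_t=\operatorname{shrink}_{\lambda_t}(G_t),\qquad P_t=G_t-Q_t,\qquad F_t=N_t-M_t,$$
so that $W_t=P_t+F_t$. Let $\nu_t=\max\{\|P_t\|_F,\sqrt k\,\lambda_t\}$.

### A.2 The Streaming Inequality

All statements in this subsection hold for an arbitrary sequence $G_1,G_2,\dots$.

**Lemma A.1.** *We have $\operatorname{rank}Q_t\le k$, $\|Q_t\|_*\le k\lambda_t$, $\|P_t\|_{\rm op}\le\lambda_t$, and*
$$\|P_t\|_{[k]}\le\nu_t,\qquad\|G_t\|_{[k]}^\circ\le2\nu_t,\qquad\langle G_t,P_t\rangle\ge\tfrac34\nu_t^2.$$

*Proof.* Drop the index $t$ and write $s_i=s_i(G)$. Since $s_{k+1}\le\lambda$, the matrix $Q$ has rank at most $k$, and $\|Q\|_*\le\sum_{i\le k}s_i=k\lambda$. The singular values of $P$ are $\min\{s_i,\lambda\}$, which gives both bounds on $P$. Next,
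$$\|G\|_{[k]}^\circ\le\|P\|_F+\|Q\|_*/\sqrt k\le2\nu.$$
Finally, $\langle G,P\rangle=\sum_is_i\min\{s_i,\lambda\}\ge\|P\|_F^2$. Summing the inequality $s\min\{s,\lambda\}\ge\lambda s-\lambda^2/4$ over the top $k$ singular values also gives $\langle G,P\rangle\ge\frac34k\lambda^2$. ∎

The next lemma shows that enforcing the rank limit adds little to the drain $\gamma\lambda_t$.

**Lemma A.2.** *Let $S_0=0$ and $S_t=\beta_tS_{t-1}+\gamma\lambda_t$. Then*
$$b_t\le\gamma\lambda_t+\frac{S_t}{2w}.$$

*Proof.* For $\theta>0$, define the soft rank $h_A(\theta)=\sum_i\min\{s_i(A)/\theta,1\}$. It satisfies
$$h_{A+B}(\theta)\le h_A(\theta)+\frac{\|B\|_*}{\theta},\qquad h_{\operatorname{shrink}_b(A)}(\theta)\le h_A(\theta+b).\tag{5}$$
The first bound follows from Mirsky's inequality. The second holds term by term, since $(s-b)/\theta\le s/(\theta+b)$ whenever $s\le\theta+b$.

Let $K=k/\gamma$ and $\widetilde M_t=\operatorname{shrink}_{\gamma\lambda_t}(N_t)$. We claim that
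$$h_{M_t}(\theta)\le h_{\widetilde M_t}(\theta)\le K\log(1+S_t/\theta)\qquad\text{for all }\theta>0.\tag{6}$$
The first inequality holds because $b_t\ge\gamma\lambda_t$. We prove the second by induction, starting from $M_0=0$. Rescaling the bound for $M_{t-1}$ gives
$$h_{\beta_tM_{t-1}}(\theta)\le K\log(1+\beta_tS_{t-1}/\theta).$$
Put $b=\gamma\lambda_t$, so that $\|Q_t\|_*\le Kb$. By (5) and the inequality $\frac b{\theta+b}\le\log\frac{\theta+b}\theta$,
$$
h_{\widetilde M_t}(\theta)\le K\log\frac{\theta+b+\beta_tS_{t-1}}{\theta+b}+\frac{Kb}{\theta+b}\le K\log\frac{\theta+S_t}{\theta}.
$$
This proves (6).

If $b_t=\gamma\lambda_t$, the lemma is immediate. Otherwise take $\theta=b_t-\gamma\lambda_t=s_{r+1}(\widetilde M_t)>0$. Then $h_{\widetilde M_t}(\theta)\ge r$, so (6) gives $\theta\le S_t/(e^{r/K}-1)$. Since $r/K=\frac18\sqrt{r/k}\ge\log(3w)$, the denominator is at least $2w$. ∎

**Lemma A.3.** *Let $\omega_t=w_t^2(w_t-1)$. For every $\tau\le T$,*
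$$\sum_{t\le\tau}\omega_t\langle G_t,W_t\rangle\ge\frac18\sum_{t\le\tau}\omega_t\|W_t\|_{[k]}^2,\tag{7}$$
$$\sum_{t\le\tau}\omega_t\|W_t\|_{\rm op}^2\le\frac2k\sum_{t\le\tau}\omega_t\|G_t\|_F^2.\tag{8}$$

*Proof.* For a scalar sequence $x$, write $|x|_\omega=(\sum_{t\le\tau}\omega_tx_t^2)^{1/2}$. By AM–GM and $w_t\le w_{t-1}+\frac12$,
$$
\beta_t\sqrt{\omega_t}=\sqrt{\omega_{t-1}}\,\frac{\sqrt{(w_{t-1}-1)(w_t-1)}}{w_{t-1}}\le\Big(1-\frac3{4w}\Big)\sqrt{\omega_{t-1}}.
$$
Applying the triangle inequality to the recursion for $S_t$ gives
$$|S|_\omega\le\Big(1-\frac3{4w}\Big)|S|_\omega+\gamma|\lambda|_\omega.$$
Hence $|S|_\omega\le\frac{4w}3\gamma|\lambda|_\omega$, and Lemma A.2 yields $|b|_\omega\le\frac53\gamma|\lambda|_\omega$.

The matrix $F_t$ has rank at most $r+k$ and spectral norm at most $b_t$. Since $k\le r/64$, we have $\phi_t:=\|F_t\|_{[k]}\le\frac65\sqrt r\,b_t$. Therefore
$$|\phi|_\omega\le2\sqrt r\,\gamma|\lambda|_\omega=\tfrac14\sqrt k\,|\lambda|_\omega\le\tfrac14|\nu|_\omega.$$
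By Lemma A.1 and Cauchy–Schwarz,
$$\sum_{t\le\tau}\omega_t\langle G_t,P_t+F_t\rangle\ge\tfrac34|\nu|_\omega^2-2|\nu|_\omega|\phi|_\omega\ge\tfrac14|\nu|_\omega^2.$$
On the other hand, $\sum_{t\le\tau}\omega_t\|W_t\|_{[k]}^2\le(\frac54)^2|\nu|_\omega^2\le2|\nu|_\omega^2$. This proves (7).

For (8), use $\|W_t\|_{\rm op}\le\lambda_t+b_t$, together with $(1+\frac53\gamma)^2\le2$ and $\lambda_t^2\le\|G_t\|_F^2/k$. ∎

### A.3 Proof of Theorem 3.1

Write $\nabla_t=\nabla f(Y_t)$ and $\Delta_t=f(X_t)-f_*$. All iterates have finite second moments, because $\nabla f$ is Lipschitz and $\|M_t\|_F\le\|M_{t-1}\|_F+\|G_t\|_F$.

**One step.** By (4), $X_{t+1}$ is the midpoint of $Y_t-2\eta G_t$ and $Y_t-2\eta(w_t-1)W_t$. Convexity and (1) give
$$
\begin{aligned}
f(X_{t+1})\le f(Y_t)&-\eta\langle\nabla_t,G_t\rangle+L_1\eta^2\|G_t\|_F^2\\
&-\eta(w_t-1)\langle\nabla_t,W_t\rangle+L_k\eta^2(w_t-1)^2\|W_t\|_{[k]}^2.
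\end{aligned}\tag{9}
$$
Apply the gradient inequality at $Y_t$ to $X_t$ with weight $w_t-1$ and to $X_*$ with weight $1$. By (4),
$$w_t(f(Y_t)-f_*)\le(w_t-1)\Delta_t+\langle\nabla_t,Z_t-X_*\rangle.\tag{10}$$
With $V_t=\frac12\|Z_t-X_*\|_F^2$, we also have
$$V_{t+1}-V_t=-\eta w_t\langle G_t,Z_t-X_*\rangle+\tfrac12\eta^2w_t^2\|G_t\|_F^2.$$
Add $\eta w_t^2$ times (9) and $\eta w_t$ times (10) to this identity. Since $L_1\eta\le\frac14$,
$$
\eta w_t^2\Delta_{t+1}-\eta w_t(w_t-1)\Delta_t+V_{t+1}-V_t\le\zeta_t+\eta^2w_t^2\Big(\tfrac34\|G_t\|_F^2-\langle\nabla_t,G_t\rangle\Big)+e_t.\tag{11}
$$
Here $\zeta_t=-\eta w_t\langle\xi_t,Z_t-X_*\rangle$ is a martingale difference, and
$$e_t=\eta^2\omega_t\Big(-\langle\nabla_t,W_t\rangle+L_k\eta(w_t-1)\|W_t\|_{[k]}^2\Big).$$
Summed over $t\le T$, the left side of (11) is $\eta\sum_t\pi_t\Delta_t+V_{T+1}-V_1$. Since $w_t\ge wt/T$, we have
$$\sum_{t=2}^{T+1}\pi_t=\sum_{t=1}^Tw_t\ge\frac{wT}2.\tag{12}$$

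**Part (i).** Substitute $\nabla_t=G_t-\xi_t$. Young's inequality gives
$$\tfrac34\|G_t\|_F^2-\langle\nabla_t,G_t\rangle\le\|\xi_t\|_F^2,\qquad\langle\xi_t,W_t\rangle\le\tfrac1{16}\|W_t\|_{[k]}^2+4\big(\|\xi_t\|_{[k]}^\circ\big)^2.$$
Because $L_k\eta w\le\frac1{16}$,
$$e_t\le\eta^2\omega_t\Big(-\langle G_t,W_t\rangle+\tfrac18\|W_t\|_{[k]}^2+4\big(\|\xi_t\|_{[k]}^\circ\big)^2\Big).$$
By (7), the first two terms have nonpositive partial sums. Thus, for every $\tau\le T$, on every sample path,
$$\eta\Big(\sum_{t=2}^{\tau}\pi_t\Delta_t+w_\tau^2\Delta_{\tau+1}\Big)+V_{\tau+1}\le\frac{R^2}2+\sum_{t\le\tau}\zeta_t+H,\tag{13}$$
where
$$H=\eta^2\sum_{t\le T}\Big(w_t^2\|\xi_t\|_F^2+4\omega_t\big(\|\xi_t\|_{[k]}^\circ\big)^2\Big).$$
Its expectation is at most
$$v:=\eta^2\sum_{t\le T}(w_t^2\sigma_1^2+4\omega_t\sigma_k^2)\le\big(\eta w\sigma_1^2+4\eta w^2\sigma_k^2\big)\,\eta\sum_{t\le T}w_t.$$
Take expectations in (13) at $\tau=T$ and divide by $\eta\sum_tw_t$. By (12), this gives (2). Without noise, (13) and $w_T=w$ give the last-iterate bound.

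**Part (ii).** Let $\ell=\log(2e/\delta)$ and $\bar R^2=2R^2+20v\ell$. Jensen's inequality gives $\mathbb E\,e^{H/v}\le e$. Hence $H\le v\ell$ with probability at least $1-\delta/2$.

We use the standard fact that a centered variable $U$ with $\mathbb E\,e^{U^2/s^2}\le e$ satisfies $\mathbb E\,e^{uU}\le e^{u^2s^2}$ for all real $u$. Apply it conditionally to
$$\zeta_t'=\zeta_t\,\mathbf 1\{\|Z_t-X_*\|_F\le\bar R\},\qquad s=\eta w_t\sigma_1\bar R.$$
Ville's inequality then gives $\max_\tau\sum_{t\le\tau}\zeta_t'\le2\bar R\sqrt{v\ell}$ with probability at least $1-e^{-\ell}\ge1-\delta/2$.

Assume both events hold. If $\|Z_t-X_*\|_F\le\bar R$ for all $t\le\tau$, the right side of (13) is at most
$$\tfrac12R^2+v\ell+2\bar R\sqrt{v\ell}\le\tfrac12R^2+5v\ell+\tfrac14\bar R^2=\tfrac12\bar R^2.$$
It follows that $\|Z_{\tau+1}-X_*\|_F\le\bar R$. By induction the bound holds at $\tau=T$, so $\eta\sum_t\pi_t\Delta_t\le R^2+10v\ell$. Dividing as before proves the claim.

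**Part (iii).** By spectral smoothness, we may replace $L_k\|W_t\|_{[k]}^2$ in (9) by $L\|W_t\|_{\rm op}^2$. Moreover, since $\nabla f(X_*)=0$, every $D$ satisfies
$$f(Y_t)+\langle\nabla_t,X_*+D-Y_t\rangle\le f(X_*+D)\le f_*+\tfrac L2\|D\|_{\rm op}^2.$$
Use this in place of the gradient inequality for $X_*$ in (10), with $D=-\eta w_t(w_t-1)W_t$. The term $\langle\nabla_t,W_t\rangle$ cancels, and (11) holds with
$$e_t=L\eta^3\omega_t(w_t-1)\Big(1+\frac{w_t}2\Big)\|W_t\|_{\rm op}^2\le L\eta^3w^2\omega_t\|W_t\|_{\rm op}^2.$$
By (8) and $8L\eta w^3\le k$, we get $\sum_te_t\le\frac14\eta^2\sum_tw_t^2\|G_t\|_F^2$. Finally,
$$\mathbb E\big[\|G_t\|_F^2-\langle\nabla_t,G_t\rangle\big]=\mathbb E\|\xi_t\|_F^2\le\sigma_1^2.$$
Summing (11), taking expectations and using (12) finishes the proof. ∎

### A.4 Proof of Corollary 3.2

Given $0<a\le T/(8L_1)$, set $w=\max\{1,4L_1a\}$ and $\eta=a/w$. Then $w\le(T+1)/2$ and $\eta\le1/(4L_1)$.

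For (a), the right side of (2) is at most $R^2/(aT)+5a\sigma_1^2+16L_1a^2\sigma_k^2$. Choose
$$a=\min\left\{\frac T{8L_1},\ \frac1{16L_k},\ \frac R{\sigma_1\sqrt T},\ \Big(\frac{R^2}{L_1\sigma_k^2T}\Big)^{1/3}\right\}.$$

For (b), apply (a) with $L_1=L$, $L_k=L/k$, $\sigma_1=\sigma$ and $\sigma_k=\sigma/\sqrt k$. Then $w\le k$. The last term in (a) equals $(LR^2/(kT))^{1/3}(\sigma R/\sqrt T)^{2/3}$, which is at most $LR^2/(kT)+\sigma R/\sqrt T$.

For (c), take $L_1=L$ and
$$a=\min\left\{\frac T{8L},\ \frac{(k/2)^{1/3}}{4L},\ \frac R{\sigma_1\sqrt T}\right\}.$$
Then $8L\eta w^3\le2w^3\le k$, so Theorem 3.1(iii) applies.

For (d), take instead $w=(T+1)/2$ and $\eta=\min\{1/(4L_1),1/(16L_kw)\}$ in Theorem 3.1(i). ∎

## B Proof of Theorem 4.1

### B.1 Setup and Intuition

Each instance has a flat part and a stiff part. If the learning rates are small, the method cannot cross the flat part. If they are large, the stiff part amplifies noise faster than low-rank corrections can remove it.

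**Lemma B.1.** *Let $\mu>0$ and $t\le T+1$, and suppose $\sum_{j<t}a_j>6\rho T/\mu$. Then some index $s$ with $t-p\le s<t$ satisfies*
$$c:=a_s\prod_{s<j<t}|1-\mu a_j|\ \ge\ \frac{2T}{\mu}.$$

*Proof.* Let $j_0$ be the first index with $\mu a_{j_0}\ge3\rho$. Earlier indices contribute at most $3\rho T$ to $\sum_j\mu a_j$. Hence $j_0<t$ exists, and $\sum_{j_0\le j<t}\mu a_j>3T$.

For $j\ge j_0$, the schedule condition gives $\mu a_j\ge3$. Thus $x_j:=\mu a_j-1\ge\max\{2,\frac23\mu a_j\}$. Take $s=\max\{j_0,t-p\}$, so that $\mu c\ge\prod_{s\le j<t}x_j$.

If $s=t-p$, this product is at least $2^p\ge2T$. Otherwise $s=j_0$. A product of numbers that are all at least $2$ is at least their sum, and this sum exceeds $2T$. ∎

Given $\mu$, put $\mu_0=\mu/(6\rho T)$ and define the Huber function
$$\varphi(u)=\begin{cases}\mu_0u^2/2,&0\le u\le R/4,\\ \mu_0\frac R4\left(u-\frac R8\right),&u>R/4.\end{cases}$$
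The map $A\mapsto\varphi(\|A\|_F)$ is convex and $\mu_0$-smooth in the Frobenius norm, and its gradient has norm at most $\mu_0R/4$. The second expression is a lower bound on $\varphi(u)$ for all $u\ge0$.

### B.2 Arbitrary Corrections

Let $d=4rp$ and $\mu=L/(2d)$. Let $X'$ and $X''$ denote disjoint square diagonal blocks of $X$, of sizes $2rT$ and $d$. Define
$$f(X)=\varphi\Big(\Big\|X'-\frac R{\sqrt{2rT}}I\Big\|_F\Big)+\frac\mu2\|X''\|_F^2.$$
A block of size $q$ of a matrix $D$ has squared Frobenius norm at most $q\|D\|_{\rm op}^2$. So $f$ is spectrally smooth with constant $2rT\mu_0+d\mu\le L$. It has $f_*=0$ and a minimizer of norm $R$.

The noise is supported on the second block, where it equals $\varepsilon_j(\sigma/d)I$ for independent uniform signs $\varepsilon_j$. Its nuclear norm is $\sigma$. Fix $t\le T+1$.

**Case 1: $\sum_{j<t}a_j\le1/\mu_0$.** By (3), $Y_t'$ is the sum of a matrix of Frobenius norm at most $R/4$ and a matrix of rank at most $rT$. By Eckart–Young, its distance from $(R/\sqrt{2rT})I$ is at least $R/\sqrt2-R/4\ge3R/8$. Therefore
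$$f(Y_t)\ge\frac{\mu_0R^2}{16}=\frac{LR^2}{768\rho prT}.$$

**Case 2: $\sum_{j<t}a_j>1/\mu_0$.** Take $s$ and $c$ from Lemma B.1. The second block evolves as
$$Y_{j+1}''=(1-\mu a_j)Y_j''-a_j\varepsilon_j\frac\sigma dI+C_j''.$$
Condition on the method's internal randomness and on all signs except $\varepsilon_s$. This fixes $Y_s$. Let $E^+$ and $E^-$ be the two possible values of $Y_t''$.

Unrolling from time $s$ shows that $E^+-E^-$ equals $\pm(2c\sigma/d)I$ plus a combination of the corrections made in the two runs. That combination has rank at most $2rp=d/2$. By Eckart–Young, $\|E^+-E^-\|_F^2\ge2c^2\sigma^2/d$. Hence
$$\tfrac12\big(\|E^+\|_F^2+\|E^-\|_F^2\big)\ge\tfrac14\|E^+-E^-\|_F^2\ge\frac{c^2\sigma^2}{2d}.$$
Since $\mu d=L/2$ and $\mu c\ge2T$,
$$\mathbb Ef(Y_t)\ge\frac{\mu c^2\sigma^2}{4d}=\frac{(\mu c)^2\sigma^2}{2L}\ge\frac{2LR^2}T.$$
This proves part (a).

### B.3 Oblivious Subspaces

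Let $\Pi$ be the orthogonal projector onto $(U_1+\dots+U_T)^\perp$. Then $\Pi C_j=0$ for every $j$, and $\operatorname{tr}\Pi\ge3m/4$. So some standard basis vector $u\in\mathbb R^m$ satisfies
$$\mathbb E\|\Pi u\|\ge\mathbb E\|\Pi u\|^2\ge\tfrac34.$$

Now let $\mu=L/2$, and let $X'$ and $X''$ denote the first two columns of $X$. Define
$$f(X)=\varphi(\|X'-Ru\|)+\frac\mu2\|X''\|^2.$$
This function is spectrally smooth with constant $\mu_0+\mu\le L$. It has $f_*=0$ and a minimizer of norm $R$. The noise is supported on the second column, where it equals $\sigma$ times a uniformly random signed basis vector, independently across steps.

**Case 1: $\sum_{j<t}a_j\le1/\mu_0$.** Then $\|\Pi Y_t'\|\le R/4$. Hence $\mathbb E\|Y_t'-Ru\|\ge R\,\mathbb E\|\Pi u\|-R/4\ge R/2$. The linear lower bound on $\varphi$ gives
$$\mathbb Ef(Y_t)\ge\frac{3\mu_0R^2}{32}=\frac{LR^2}{128\rho T}.$$

**Case 2: $\sum_{j<t}a_j>1/\mu_0$.** Take $s$ and $c$ from Lemma B.1. We have
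$$\Pi Y_{j+1}''=(1-\mu a_j)\Pi Y_j''-a_j\Pi\xi_j''.$$
Given $\Pi$, the vector $\Pi Y_t''$ is a sum of independent centered terms. Keeping only the term with index $s$ gives $\mathbb E\|\Pi Y_t''\|^2\ge\frac34c^2\sigma^2$. Therefore
$$\mathbb Ef(Y_t)\ge\tfrac38\mu c^2\sigma^2\ge\frac{3LR^2}T.$$
This proves part (b). ∎
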